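\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wrand}{\omega_{\mathrm{rand}}}
\newcommand{\wdet}{\omega_{\mathrm{det}}}

\title{Exact Matrix Multiplication from a Single\\ Approximate Bilinear Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malik and Becker showed that an inexact bilinear formula for $n\times n$ matrix multiplication can be randomized so that its recursive application is correct in expectation. We show that one such formula is enough to compute products exactly. Suppose it has $R$ products and its tensor is at Frobenius distance $\tau<\sqrt n/2$ from the matrix multiplication tensor. Then $N\times N$ matrices of bounded integers can be multiplied exactly, with high probability, in $N^{\log_n(4R)+o(1)}$ bit operations. Nothing is assumed about the structure of the error. A constant factor in place of $4$ suffices up to $\tau=n^{1-\eta}$, and the factor tends to $1$ as $\tau\to0$. If $3n^2\le R\le n^3$, an accuracy of $O(n\log n)$ bits gives a deterministic exact algorithm with no loss in the exponent. For real inputs, the cost of reaching error $\varepsilon$ is nearly linear in $\log(1/\varepsilon)$, whereas the cost of averaging grows like $\varepsilon^{-2}$.
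\end{abstract}

\section{Introduction}

Let $\A$ and $\B$ be real $n\times n$ matrices, $n\ge2$, and write $[n]=\{1,\dots,n\}$. A \emph{bilinear computation} (BC) with $R$ products is a map
\begin{equation}\label{eq:bc}
f(\A,\B)_{ij}=\sum_{r=1}^R w_{ijr}\Big(\sum_{k,l}u_{klr}a_{kl}\Big)\Big(\sum_{k',l'}v_{k'l'r}b_{k'l'}\Big),\qquad i,j\in[n],
\end{equation}
with real coefficients. Its tensor $\Y$ has entries $\sum_r u_{klr}v_{k'l'r}w_{ijr}$, indexed by $(k,l,k',l',i,j)\in[n]^6$. The tensor $\X$ of the true product has entry $1$ where $k=i$, $l=k'$ and $l'=j$, and entry $0$ elsewhere. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, so that $\|\X\|^2=n^3$.

\begin{definition}[Approximate bilinear computation \cite{MB}]
The map $f$ is an \emph{$(n,\tau)$-ABC} if $\|\Y-\X\|\le\tau$.
\end{definition}

We assume $R\ge n^2$ throughout. This is automatic when $\tau<\sqrt n$, because $\X$, flattened along $(i,j)$, has $n^2$ singular values equal to $\sqrt n$.

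ABCs are what a numerical search for fast algorithms produces, and there need not be an exact formula of the same length nearby. Malik and Becker \cite{MB} proposed to use them as they are. Their main result (Propositions~3 and~6 of \cite{MB}) is that random signs, random permutations and a rescaling turn the recursive use of $f$ into an unbiased estimator of the product of two $N\times N$ matrices, with $O(N^{\log_nR})$ multiplications. Each realization remains inaccurate, however. Even for matrices of signs, more than $N$ realizations must be averaged before the mean squared error of an entry drops to $1$, once $N$ is large (Example~\ref{ex:avg}). That is slower than the standard algorithm.

We replace correctness in expectation by correctness. Our algorithms round intermediate results, so we measure their cost in bit operations.

\begin{definition}[Bit exponents]
Let $\wrand$ be the infimum of the numbers $\beta$ for which some randomized algorithm, given any two $N\times N$ matrices of $L$-bit integers, returns their entire product exactly with probability at least $2/3$, in time $O(N^\beta L\log^{O(1)}(2L))$. Let $\wdet$ be the corresponding infimum for deterministic algorithms. Time is counted on a random access machine with logarithmic cost, which in the randomized case can draw uniform integers from a given range.
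\end{definition}

If $\omega$ is the usual algebraic exponent, then $2\le\wrand\le\wdet\le\omega$. Our contributions are as follows. The first three make up Theorem~\ref{thm:main}.
\begin{itemize}
\item A single $(n,\tau)$-ABC with $\tau<\sqrt n/2$ gives $\wrand\le\log_n(4R)$. For fixed $n$ and $\tau\to0$, the bound improves to $\log_nR+(2+o(1))/\log_2(1/\tau)$.
\item Much larger errors can be tolerated. The factor in front of $R$ is $O(1/\eta)$ for $\tau\le n^{1-\eta}$, where $0<\eta\le1$, and it is $O(\log n)$ for $\tau\le n$.
\item For $\tau\le1/(5n^3)$ no randomness is needed. If $3n^2\le R\le n^3$ and $\tau\le n^{-cn}$ for a suitable absolute constant $c$, then $\wdet<\log_nR$. The exact product then costs asymptotically no more than one realization of the estimator in \cite{MB}.
\item Floating point inputs can be multiplied exactly as well (Proposition~\ref{prop:float}). For $\tau\le n/2$, the factors in the first two items have the best order that our type of construction allows (Proposition~\ref{prop:limit}).
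\end{itemize}

The idea is short. Consider hybrids that use $f$ on at least half of the levels of a recursion and exact multiplication on the others. A suitable linear combination of the hybrids is so accurate that, on matrices with small integer entries, rounding removes its error. The exact levels of a hybrid can be executed last, where they amount to integer matrix products of size at most $\sqrt N$. These have long entries, but splitting the entries into bits turns them into a few instances of the original problem. Hence the algorithm can supply its own exact levels.

\subsection{Related work}

Bini et al.~\cite{BCRL} introduced families of formulas whose error vanishes with a parameter, and Bini~\cite{Bini} turned such families into exact algorithms with the same exponent. His interpolation needs the family and does not apply to one formula with a fixed error. Since the tensors of border rank at most $R$ form a closed set, a sufficiently small $\tau$ does imply that a family exists. The general bounds of real algebraic geometry \cite{BPR} guarantee this only when $\tau$ is doubly exponentially small in a power of $n$.

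Errors confined to the support of $\X$ are well understood. Sch\"onhage~\cite{Sch} treated partial matrix products, Cohn and Umans~\cite{CU} treated incorrect nonzero weights, and Li~\cite{Li} recently gave a common strengthening which shows that such weights do not affect the exponent. Those results bound $\omega$ itself. Ours bound only the bit exponents, but allow all $n^6$ entries of the tensor to be wrong.

Inexact formulas have also been used for Boolean products, for estimating real products and for detecting correlations \cite{KK,Har,AZ,UW}. Another line of work corrects algorithms over finite fields that return many entries of a random product correctly \cite{BLR,GSS,HS}. It starts from a faulty algorithm for large matrices. We are given one formula of constant size, whose plain recursion has errors of order at least $\sqrt N$ per entry. We know of no earlier conversion of an arbitrary ABC with constant or polynomially small $\tau$ into an exact algorithm that loses only a constant factor in $R$.

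Several of our tools are borrowed. The combination of hybrids is Smolyak's construction for tensor product problems \cite{Smo}; see \cite{WW} for its coefficients. The additive masks are those of Blum, Luby and Rubinfeld~\cite{BLR}, and voting on randomly relocated entries is in the spirit of \cite{GSS,HS}. Splitting entries into short pieces is a standard route to accurate matrix products \cite{OOOR}. Proposition~\ref{prop:speedup} is a form of the speedup theorem of Coppersmith and Winograd~\cite{CW} and Strassen~\cite{Str88}, recently revisited by Alman and Li~\cite{AL}. The new step is to combine hybrids with rounding in a recursion that needs no fast exact formula.

OpenAI has proved that $\omega\le9/4$ \cite{OAI} and has announced a matching lower bound. As noted in \cite[Section~1.2.1]{WCAC}, the corresponding lower bound for Boolean complexity would be a stronger statement. We use neither result. We also know no ABC for which our theorem gives an exponent below $9/4$. Like the theorems of \cite{Bini,MB}, ours is a conversion result. It shows that one ABC with $\tau<\sqrt n/2$ and $R<n^{9/4}/4$, for any $n$, would give $\wrand<9/4$.

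\section{From approximate bilinear computation to exact matrix multiplication}

Section~\ref{sec:exact} builds the algorithm for integer matrices and proves the main theorem. Section~\ref{sec:float} applies it to floating point and real inputs.

\subsection{In exact arithmetic}\label{sec:exact}

A tensor $\T=(t_{klk'l'ij})$ acts on a pair of matrices by $\T(\A,\B)_{ij}=\sum t_{klk'l'ij}a_{kl}b_{k'l'}$. Besides the Frobenius norm, we use
\[
\|\T\|_*=\max_{i,j}\sum_{k,l,k',l'}|t_{klk'l'ij}|.
\]
This norm bounds every entry of $\T(\A,\B)$ when the entries of $\A$ and $\B$ lie in $[-1,1]$. We have $\|\X\|_*=n$, and the Cauchy--Schwarz inequality gives $\|\T\|_*\le n^2\|\T\|$ for tensors indexed by $[n]^6$.

Let $N=n^Q$ and identify $[N]$ with $[n]^Q$. The Kronecker product of $Q$ tensors indexed by $[n]^6$ then acts on $N\times N$ matrices, with one factor for each level of a block recursion. In particular $\X^{\otimes Q}(\A,\B)=\A\B$. Both norms and the inner product are multiplicative under Kronecker products.

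\begin{definition}[Hybrids and the corrected recursion]
Let $\D=\X-\Y$. For $S\subseteq[Q]$, the \emph{hybrid} $\Hy_S$ is the Kronecker product with factor $\X$ in the positions in $S$ and factor $\Y$ in the others. The tensor $\D_S$ is defined in the same way with $\D$ in place of $\X$. For $0\le m<Q$, the \emph{corrected recursion} is
\begin{equation}\label{eq:Z}
\Z_{Q,m}=\sum_{|S|\le m}(-1)^{m-|S|}\binom{Q-|S|-1}{m-|S|}\Hy_S.
\end{equation}
\end{definition}

For instance, $\Z_{2,1}=\X\otimes\Y+\Y\otimes\X-\Y\otimes\Y$, and its error is $\D\otimes\D$.

We call $\Y$ \emph{balanced} if $\langle\Y,\D\rangle=0$. A nonzero $\Y$ becomes balanced when it is multiplied by $\langle\X,\Y\rangle/\|\Y\|^2$. This replaces $\Y$ by the point of its span closest to $\X$, so $\|\D\|$ does not increase. It also preserves the number of products and the rationality of the coefficients. We write
\[
\vartheta=\|\D\|^2/n^3,\qquad \xi=\|\D\|_*.
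\]
A balanced $\Y$ satisfies $\|\Y\|^2=(1-\vartheta)n^3$.

\begin{prop}\label{prop:error}
Let $0<\delta<1$ and $m=\lfloor\delta Q\rfloor$.
\begin{enumerate}[(i)]
\item If $\Y$ is balanced, then
\[
\|\X^{\otimes Q}-\Z_{Q,m}\|^2=N^3\sum_{t>m}\binom Qt\vartheta^t(1-\vartheta)^{Q-t}\le N^3(2\vartheta^\delta)^Q.
\]
\item If $\delta=1/2$, then for any $\Y$ we have $\|\X^{\otimes Q}-\Z_{Q,m}\|_*\le(4\xi(n+\xi))^{Q/2}$.
\end{enumerate}
\end{prop}

\begin{proof}
Expanding $\D=\X-\Y$ gives $\D_T=\sum_{S\subseteq T}(-1)^{|T|-|S|}\Hy_S$. If $|S|=s\le m$, the coefficient of $\Hy_S$ in $\sum_{|T|\le m}\D_T$ is therefore
\[
\sum_{j=0}^{m-s}(-1)^j\binom{Q-s}{j}=(-1)^{m-s}\binom{Q-s-1}{m-s}.
\]
Thus $\Z_{Q,m}=\sum_{|T|\le m}\D_T$. Expanding $\X=\Y+\D$ gives $\X^{\otimes Q}=\sum_{T\subseteq[Q]}\D_T$, and so
\begin{equation}\label{eq:tail}
\X^{\otimes Q}-\Z_{Q,m}=\sum_{|T|>m}\D_T.
\end{equation}
This sum has at most $2^Q$ terms, and each has $|T|>\delta Q$.

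If $\Y$ is balanced, the $\D_T$ are pairwise orthogonal and $\|\D_T\|^2=N^3\vartheta^{|T|}(1-\vartheta)^{Q-|T|}$. For the terms of \eqref{eq:tail} this is at most $N^3\vartheta^{\delta Q}$, which gives (i). For (ii), note that $\|\Y\|_*\le n+\xi$. When $|T|>Q/2$ we get
\[
\|\D_T\|_*\le\xi^{|T|}(n+\xi)^{Q-|T|}\le(\xi(n+\xi))^{Q/2},
\]
and the triangle inequality finishes the proof.
\end{proof}

\subsubsection{A recursive algorithm for the exact product}

Suppose now that $\Y$ has rational entries. We call a real number $\rho\ge n^2$ a \emph{rate} for $\Y$ if, for some $g\ge1$, the power $\Y^{\otimes g}$ is the tensor of a BC with rational coefficients and at most $\rho^g$ products. If the coefficients in \eqref{eq:bc} are rational, then $R$ is a rate. If $\rho$ is a rate for $\Y$, then $\rho^h$ is a rate for $\Y^{\otimes h}$, viewed as a formula for $n^h\times n^h$ matrices.

A \emph{binary product of order $s$} is the product, over the integers, of two $n^s\times n^s$ matrices with entries in $\{0,1\}$. In the next three propositions, implied constants may depend on $\Y$, on its chosen decompositions and on $\delta$.

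\begin{prop}\label{prop:eval}
Let $\Y$ have rate $\rho$, and let $\A,\B$ be $N\times N$ matrices of $O(Q)$-bit integers. Then $\Z_{Q,m}(\A,\B)$ can be computed exactly from at most $Q^{O(1)}\binom Qs\rho^{Q-s}$ binary products of order $s$ for each $s\le m$, in additional time
\[
Q^{O(1)}\sum_{s=0}^m\binom Qs\rho^{Q-s}n^{2s}.
\]
\end{prop}

\begin{proof}
Fix $S$ with $|S|=s$, and let $j=Q-s$. Permute the $Q$ digits of all row and column indices in the same way, so that the positions in $S$ come last. The hybrid $\Hy_S$ becomes $\Y^{\otimes j}\otimes\X^{\otimes s}$. Evaluate its first $j$ factors by block recursion, using the decomposition of $\Y^{\otimes g}$ as often as possible and any fixed rational decomposition of $\Y$ for the fewer than $g$ factors left over. We clear the denominators of these decompositions and divide at the end. All numbers that occur then have $O(Q)$ bits.

After $i$ factors there are $O(\rho^i)$ subproblems of size $n^{Q-i}$. Forming their inputs and combining their outputs takes $O(\rho^in^{2(Q-i)})$ arithmetic operations. This is $O(\rho^jn^{2s})$ because $\rho\ge n^2$.

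At the bottom there are $O(\rho^j)$ exact products of $n^s\times n^s$ matrices of $O(Q)$-bit integers. Each such matrix is a combination of $O(Q)$ zero-one matrices with coefficients $\pm2^t$. Hence each exact product is a combination of $O(Q^2)$ binary products of order $s$.

Finally, sum over $S$ as in \eqref{eq:Z}. The coefficients have absolute value at most $2^Q$, and the summands have a common denominator with $O(Q)$ bits.
\end{proof}

The corrected recursion can be rounded under either of two conditions:
\begin{enumerate}
\item[(A)] $\Y$ is balanced, $0<\delta<1$ and $2n\vartheta^\delta<1$;
\item[(B)] $\delta=1/2$ and $4\xi(n+\xi)<1$.
\end{enumerate}

\begin{prop}\label{prop:round}
Let $\Y$ be rational, let $Q$ be sufficiently large, and put $\Z=\Z_{Q,\lfloor\delta Q\rfloor}$. Under \textup{(A)}, any binary product of order $Q$ can be computed with probability at least $5/6$ from $O(Q^2)$ evaluations of $\Z$ on matrices of $O(\log Q)$-bit integers. Under \textup{(B)}, it can be computed deterministically from one evaluation. In both cases the additional time is $Q^{O(1)}N^2$.
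\end{prop}

\begin{proof}
Let $\A,\B$ be the zero-one inputs. Under (B), Proposition~\ref{prop:error}(ii) shows that for large $Q$ every entry of $\Z(\A,\B)$ differs from that of $\A\B$ by less than $1/2$. Rounding gives $\A\B$.

Assume (A). Put $\gamma=2n\vartheta^\delta<1$ and $\T=\X^{\otimes Q}-\Z$. By Proposition~\ref{prop:error}(i),
\begin{equation}\label{eq:small}
\|\T\|^2\le N^2\gamma^Q.
\end{equation}
Chebyshev's estimate gives a bound $P=O(Q)$ such that the product of the odd primes $p\le P$ exceeds $N$. The entries of $\A\B$ lie in $\{0,\dots,N\}$, so it suffices to find them modulo each of these primes.

Fix $p$ and let $I_p=\{-(p-1)/2,\dots,(p-1)/2\}$. One \emph{trial} consists of the following steps, with all draws independent and uniform.
\begin{enumerate}
\item Draw $x,y\in\mathbb Z/N\mathbb Z$. Shift the rows of $\A$ cyclically by $x$ to get $\A'$, and the columns of $\B$ by $y$ to get $\B'$. Then $(\A'\B')_{i+x,j+y}=(\A\B)_{ij}$.
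\item Draw $\A_1,\B_1\in I_p^{N\times N}$. Let $\A_2,\B_2\in I_p^{N\times N}$ be congruent modulo $p$ to $\A'-\A_1$ and $\B'-\B_1$.
\item For each $(a,b)\in[2]^2$, evaluate $\Z(\A_a,\B_b)$ and round its entries to the nearest integers. Add the four results modulo $p$ and undo the shifts.
\end{enumerate}

Fix $(a,b)$. Conditionally on $(x,y)$, the pair $(\A_a,\B_b)$ is uniformly distributed, so it is independent of $(x,y)$. Its entries are independent, with mean zero and variance $\sigma^2=(p^2-1)/12$. The products of an entry of $\A_a$ with an entry of $\B_b$ are therefore pairwise orthogonal random variables with second moment $\sigma^4$. It follows that
\begin{equation}\label{eq:iso}
\mathbb E\|\T(\A_a,\B_b)\|^2=\sigma^4\|\T\|^2.
\end{equation}
For fixed $(i,j)$, the position $(i+x,j+y)$ is uniform and independent of $(\A_a,\B_b)$. By \eqref{eq:small}, \eqref{eq:iso} and Markov's inequality,
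\[
\mathbb P\big[\,|\T(\A_a,\B_b)_{i+x,j+y}|\ge1/2\,\big]\le4\sigma^4\gamma^Q\le p^4\gamma^Q/36.
\]
If none of these four events occurs, all four rounded entries are exact, and the trial returns $(\A\B)_{ij}$ modulo $p$. So the trial errs at $(i,j)$ with probability at most $P^4\gamma^Q/9$, which is at most $1/3$ for large $Q$.

Run $M$ independent trials and take a majority vote in each entry. By Hoeffding's inequality, a given vote fails with probability at most $e^{-M/18}$. There are at most $PN^2=2^{O(Q)}$ votes in total, so some $M=O(Q)$ makes all of them correct with probability at least $5/6$. The Chinese remainder theorem then gives $\A\B$. At most $4PM=O(Q^2)$ evaluations were used.
\end{proof}

We now let the algorithm call itself. Define
\[
\Lambda(\delta)=\frac{\delta^{-\delta/(1-\delta)}}{1-\delta}.
\]
Then $\Lambda(1/2)=4$. Since $0\le\delta\ln(1/\delta)\le1-\delta$, we also have
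\begin{equation}\label{eq:Lambda}
\frac1{1-\delta}\le\Lambda(\delta)\le\frac e{1-\delta}.
\end{equation}

\begin{prop}\label{prop:rec}
Let $\Y$ be rational with rate $\rho$. Under \textup{(A)} we have $\wrand\le\log_n(\Lambda(\delta)\rho)$. Under \textup{(B)} we have $\wdet\le\log_n(4\rho)$.
\end{prop}

\begin{proof}
We give the proof for (A). For (B), omit all repetitions and votes.

\emph{The algorithm.} Binary products of order below a suitable constant are computed by the standard method. For a larger order $Q$, combine Propositions~\ref{prop:eval} and~\ref{prop:round}. This calls for $2^{O(Q)}$ binary products of orders $s\le\delta Q<Q$. Compute each of them recursively $O(Q)$ times and take entrywise majorities. By induction, each recursive run is entirely correct with probability at least $2/3$. We can therefore choose the number of repetitions so that all calls are answered correctly with probability at least $5/6$. The product of order $Q$ is then correct with probability at least $2/3$. We clip the entries of an answer of order $s$ to $\{0,\dots,n^s\}$, so the bounds on word lengths hold even after a failure.

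\emph{Its cost.} Let $\Gamma(Q)$ be the worst-case running time at order $Q$. Since $\Gamma(s)\ge n^{2s}$ and $\rho^Q\ge N^2$, there is a constant $c$ such that, for large $Q$,
\begin{equation}\label{eq:rec}
\Gamma(Q)\le Q^c\sum_{s\le\delta Q}\binom Qs\rho^{Q-s}\,\Gamma(s).
\end{equation}
Write $\Lambda=\Lambda(\delta)$, fix $\lambda>\Lambda$, and put $z=\delta/(1-\delta)$. By \eqref{eq:Lambda} we have $\lambda>z$, so $\lambda^s\le z^s(\lambda/z)^{\delta Q}$ for $s\le\delta Q$. Also $(1+z)z^{-\delta}=\Lambda^{1-\delta}$. Hence
\begin{equation}\label{eq:binom}
\sum_{s\le\delta Q}\binom Qs\lambda^s\le(1+z)^Q(\lambda/z)^{\delta Q}=\lambda^Q(\Lambda/\lambda)^{(1-\delta)Q}.
\end{equation}
Choose $Q_1$ so that \eqref{eq:rec} and $Q^c(\Lambda/\lambda)^{(1-\delta)Q}\le1$ both hold for $Q\ge Q_1$. Then choose $C$ so that $\Gamma(Q)\le C(\lambda\rho)^Q$ for $Q<Q_1$. By \eqref{eq:rec}, \eqref{eq:binom} and induction, this bound holds for every $Q$. After padding with zeros, zero-one matrices of any size $N$ can be multiplied in time $O(N^\beta)$, where $\beta=\log_n(\lambda\rho)$.

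\emph{Long entries.} For $L$-bit inputs, choose $P=O(L+\log N)$ so that the product of the primes up to $P$ exceeds $2N4^L$. The product of the inputs is determined by its residues modulo these primes. Reduction modulo all of them, and the later reconstruction, take time $P\log^{O(1)}P$ per entry \cite[Chapter~10]{GG}. Each product of residue matrices splits into $O(\log^2P)$ zero-one products. Repeating each of these $O(\log P)$ times and voting makes all of them correct with probability at least $2/3$. The total time is $O(N^\beta P\log^{O(1)}P)$. Factors of $\log N$ do not affect the infimum that defines $\wrand$, so letting $\lambda$ decrease to $\Lambda$ completes the proof.
\end{proof}

For very accurate formulas, the remaining overhead can be paid for by the fact that high powers of a formula can be shortened. The next statement is of the type proved in \cite{CW,Str88,AL}. We include the argument because we need it for an arbitrary $\Y$ and with an explicit constant. It is used only for part (v) of Theorem~\ref{thm:main}.

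\begin{prop}\label{prop:speedup}
If the coefficients in \eqref{eq:bc} are rational and $R\ge3n^2$, then $R-0.28R^{2/3}$ is a rate for $\Y$.
\end{prop}

\begin{proof}
View tensors as trilinear forms over $\mathbb Q$. Let $\langle R\rangle=\sum_{r\le R}x_ry_rz_r$ and $M_s=z\sum_{i\le s}x_iy_i$. We use two facts due to Strassen \cite{Str87,Str88}.
\begin{itemize}
\item We have $\lim_g\operatorname{rank}(\Y^{\otimes g})^{1/g}=\max_\phi\phi(\Y)$. Here $\phi$ ranges over the nonnegative functions on tensors that are additive under direct sums, multiplicative under Kronecker products, monotone under degeneration, and satisfy $\phi(\langle1\rangle)=1$.
\item For each such $\phi$, its values on the three cyclic rotations of $M_s$ are $s^{p_1},s^{p_2},s^{p_3}$ for all $s\ge1$, where $p_i\in[0,1]$ and $p_1+p_2+p_3\ge2$.
\end{itemize}
Fix $\phi$. All three arguments of $\Y$ have dimension $d=n^2$, so we may order them so that $\phi(M_s)=s^p$ with $2/3\le p\le1$.

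Write $\Y(a,b,c)=\sum_r(Ua)_r(Vb)_r(Wc)_r$ with $R\times d$ matrices $U,V,W$. Choose $d$-dimensional subspaces $E,F\subseteq\mathbb Q^R$ that contain the ranges of $U$ and $V$. Let $s\le d$ be the rank of the dot product on $E\times F$. On $F^\perp\times E^\perp$ the dot product has left kernel $F^\perp\cap E$, of dimension $d-s$. Its rank there is thus $t=R-2d+s$.

For $a'\in F^\perp$, $b'\in E^\perp$ and a scalar $c'$, substitute
\[
x=Ua+\epsilon a',\qquad y=Vb+\epsilon b',\qquad z=Wc+\epsilon^{-2}c'(1,\dots,1)
\]
into $\langle R\rangle$. The result is
\[
\Y(a,b,c)+c'(a'\cdot b')+\epsilon^{-2}c'(Ua\cdot Vb)+O(\epsilon).
\]
A substitution into $M_s$ cancels the third term. So $\langle R\rangle\oplus M_s$ degenerates to $\Y\oplus M_t$, and
\[
R-\phi(\Y)\ge t^p-s^p\ge(R-d)^p-d^p\ge(R-d)^{2/3}-d^{2/3}.
\]
The second inequality uses concavity and $s\le d$. The third holds because $d^p\big(((R-d)/d)^p-1\big)$ increases with $p$. As $d\le R/3$, the right side is at least $\big((2/3)^{2/3}-(1/3)^{2/3}\big)R^{2/3}>0.282R^{2/3}$.

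Therefore $\operatorname{rank}(\Y^{\otimes g})\le(R-0.28R^{2/3})^g$ for large $g$. Finally, $R-0.28R^{2/3}\ge0.72R\ge n^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be an $(n,\tau)$-ABC with $R\ge n^2$ products, where $\tau>0$, and let $h\ge1$ be an integer.
\begin{enumerate}[(i)]
\item If $\tau<n^{3/2-h}/(2\sqrt h)$, then $\wrand\le\log_n(4^{1/h}R)$.
\item If $\tau\le n/2$, then $\displaystyle\wrand\le\log_n\Big(e\Big(2+\frac{\log n}{\log(n/\tau)}\Big)R\Big)$.
\item If $\tau<n^{3/2}$, then $\displaystyle\wrand\le\log_n\Big(e(2+\log_2n)\Big(1+\frac{4n\tau^2}{n^3-\tau^2}\Big)R\Big)$.
\item If $\tau\le n^{-2h-1}/(5h)$, then $\wdet\le\log_n(4^{1/h}R)$.
\item If $\tau\le n^{-2h-1}/(5h)$, $R\ge3n^2$ and $h\ge5R^{1/3}$, then $\wdet<\log_nR$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The inequality is strict, so it survives a small perturbation that makes the coefficients rational. We have $\Y\ne0$ because $\|\X-\Y\|<\|\X\|$, and so we can balance $\Y$. Afterwards $4hn^{2h}\vartheta<1$.

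Now regard $\Y^{\otimes h}$ as a formula for $n^h\times n^h$ matrices with rate $R^h$. It is balanced, since $\langle\Y^{\otimes h},\X^{\otimes h}\rangle=\|\Y\|^{2h}$. Its relative squared error is $\vartheta_h=1-(1-\vartheta)^h\le h\vartheta$. Thus $2n^h\vartheta_h^{1/2}<1$, which is (A) with $\delta=1/2$. Proposition~\ref{prop:rec} gives $\wrand\le\log_{n^h}(4R^h)$.

(ii) Put $t=n/\tau\ge2$ and $\delta_1=\log(nt)/\log(nt^2)$. Since $\tau^2/n^3=1/(nt^2)$, we have
\[
2n(\tau^2/n^3)^{\delta_1}=2/t\le1.
\]
For every $\delta\in(\delta_1,1)$ the corresponding inequality is strict, so (A) holds after perturbing and balancing as in (i). Apply Proposition~\ref{prop:rec} and \eqref{eq:Lambda}, and let $\delta$ decrease to $\delta_1$. The claim follows from $1/(1-\delta_1)=2+\log n/\log t$.

(iii) Here we use the randomization of Malik and Becker. Define $\kappa$ by $\langle\X,\Y\rangle=(1-\kappa)n^3$. The hypothesis gives $|\kappa|<1$. Let $\mathbf M_1,\mathbf M_2,\mathbf M_3$ be independent uniform signed permutation matrices, and let $\hat\Y$ be the tensor of
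\[
(\A,\B)\mapsto(1-\kappa)^{-1}\mathbf M_1^\top f(\mathbf M_1\A\mathbf M_2^\top,\mathbf M_2\B\mathbf M_3^\top)\mathbf M_3.
\]
Proposition~3 of \cite{MB} states that $\mathbb E\hat\Y=\X$. Every realization has $R$ products and is the image of $\Y/(1-\kappa)$ under an isometry that fixes $\X$. Since $\Y/(1-\kappa)-\X$ is orthogonal to $\X$, we get
\begin{equation}\label{eq:theta}
\langle\hat\Y,\X\rangle=n^3,\qquad\|\hat\Y-\X\|^2=n^3\theta,\qquad\theta=\tan^2\alpha,
\end{equation}
where $\alpha$ is the angle between $\X$ and $\Y$. From $\tau\ge\|\X\|\sin\alpha$ we obtain $\theta\le\tau^2/(n^3-\tau^2)$.

Let $K=\lfloor4n\theta\rfloor+1$. The average of $K$ independent copies of $\hat\Y$ has expected squared distance $n^3\theta/K\le n^2/4$ from $\X$. Some outcome is therefore an $(n,n/2)$-ABC with $KR$ products. Apply (ii) to it.

(iv) We have $\xi\le n^2\tau\le n^{1-2h}/(5h)$. Let $\xi_h=\|\X^{\otimes h}-\Y^{\otimes h}\|_*$. Expanding $(\X-\D)^{\otimes h}$ gives
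\[
\xi_h\le(n+\xi)^h-n^h\le h\xi(n+\xi)^{h-1}.
\]
Since $2h\xi/n\le2/(5n^{2h})\le1/10$, it follows that
\[
4\xi_h(n^h+\xi_h)\le4h\xi(n+\xi)^{2h-1}\le\tfrac45(1+\xi/n)^{2h-1}\le\tfrac45e^{1/10}<1.
\]
So $\Y^{\otimes h}$ satisfies (B), and it still does after a small perturbation that makes the coefficients of $f$ rational. For any rate $\rho$ of the perturbed $\Y$, Proposition~\ref{prop:rec} gives $\wdet\le\log_n(4^{1/h}\rho)$. Take $\rho=R$.

(v) In the last step of (iv), take instead the rate from Proposition~\ref{prop:speedup}. It satisfies $\rho\le R\exp(-0.28R^{-1/3})$, while $4^{1/h}\le\exp(0.278R^{-1/3})$. Hence $4^{1/h}\rho<R$.
\end{proof}

For fixed $n$ and $\tau\to0$, part (i) allows $h=(1-o(1))\log_n(1/\tau)$. This gives the loss $(2+o(1))/\log_2(1/\tau)$ quoted in the introduction.

The theorem can also be read as a lower bound on the length of approximate formulas. Every ABC with $\tau<\sqrt n/2$ has at least $n^{\wrand}/4$ products. By (iii), those with $\tau\le n^{1+o(1)}$ have at least $n^{\wrand-o(1)}$. So if $\wrand=\omega$, then errors up to $n^{1+o(1)}$ cannot save a polynomial factor over exact formulas.

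\subsection{In floating point arithmetic}\label{sec:float}

In floating point arithmetic the estimator of \cite{MB} is no longer unbiased, and Proposition~12 of that paper bounds its bias by a multiple of the unit roundoff. Our running times already include the cost of all the precision that is used, so no such term appears.

\begin{prop}\label{prop:float}
Let $\beta$ exceed any one of the upper bounds that Theorem~\ref{thm:main} gives for $f$. Each of the following can be done with probability at least $1-1/N$, and deterministically in cases \textup{(iv)} and \textup{(v)}.
\begin{enumerate}[(i)]
\item Given $N\times N$ matrices with finite entries in a fixed binary floating point format, compute their exact product in time $O(N^\beta)$.
\item Given $0<\varepsilon<1/4$ and the binary expansions of real $N\times N$ matrices with $\|\A\|,\|\B\|\le1$, compute $\Cm$ with $\|\Cm-\A\B\|\le\varepsilon$ in time $N^\beta(\log(1/\varepsilon))^{1+o(1)}$, up to a constant factor.
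\end{enumerate}
\end{prop}

\begin{proof}
The numbers in a fixed format are bounded integer multiples of one power of two, so (i) is an integer product with $L=O(1)$.

For (ii), truncate all entries to multiples of $2^{-L}$, where $L=\lceil\log_2(3N/\varepsilon)\rceil$. Each matrix changes by at most $\zeta=N2^{-L}\le\varepsilon/3$ in norm, so the product changes by at most $2\zeta+\zeta^2\le\varepsilon$. Multiply the truncated matrices exactly.

In both parts, voting over $O(\log N)$ runs gives the stated probability. The slack in $\beta$ absorbs all powers of $\log N$.
\end{proof}

Exact unbiasedness can be kept as well, by the usual device of a rare correction. Let $\Cm$ be the output of our randomized algorithm on bounded integer or floating point inputs. Independently, with probability $1/N$, compute $\A\B$ exactly by the standard method and return $\Cm+N(\A\B-\Cm)$. Otherwise return $\Cm$. The result has expectation $\A\B$ and equals $\A\B$ whenever $\Cm$ does. The expected extra time is $N^{2+o(1)}$.

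\section{Examples and limits of the construction}

Our algorithms have large constants, and we report no numerical experiments. We compare them with averaging by calculation, and then show how much room there is in the choice of hybrids.

\begin{example}\label{ex:avg}
Let $\theta>0$ be as in \eqref{eq:theta}. A realization of the $Q$-level estimator of \cite{MB}, carried down to scalar entries, is a Kronecker product of $Q$ independent copies of $\hat\Y$. By \eqref{eq:theta}, its squared distance from $\X^{\otimes Q}$ is $N^3((1+\theta)^Q-1)$. Apply the average of $K$ independent realizations to matrices of independent uniform signs. As in \eqref{eq:iso}, the mean squared error per entry is
\[
\frac{N\big((1+\theta)^Q-1\big)}K\ge\frac{NQ\theta}K.
\]
Bringing this down to $1$ requires $K\ge NQ\theta$. So averaging adds at least $1$ to the exponent, however small $\theta$ is.
\end{example}

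\begin{example}
The family of Bini et al.~\cite{BCRL} has $n=12$ and $R=1000$, so $\log_nR\approx2.7799$. Suppose we are given only the numerical coefficients of one inexact member. By Example~\ref{ex:avg}, averaging needs an exponent of at least $3.779$. If $\tau=10^{-15}$, Theorem~\ref{thm:main}(i) applies with $h=14$ and gives an exact algorithm with exponent below $2.820$. If $\tau=10^{-100}$, it applies with $h=92$ and gives an exponent below $2.787$. These algorithms use no fast formula other than the given one.
\end{example}

The hypothesis of the next proposition says that the mean squared error per entry on random sign matrices is at most $1$.

\begin{prop}\label{prop:limit}
Let $\Y$ be balanced with $0<\vartheta<1$, and let $\mathcal S$ be a family of proper subsets of $[Q]$. Suppose that some linear combination $\Z$ of the hybrids $\Hy_S$, $S\in\mathcal S$, satisfies $\|\X^{\otimes Q}-\Z\|\le N$. Then $\|\D\|\le n$. Moreover, for every integer $0\le t\le Q$ with $N\vartheta^t(1-\vartheta)^{Q-t}>1$,
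\[
\sum_{S\in\mathcal S}(1-t/Q)^{Q-|S|}\ge1.
\]
\end{prop}

\begin{proof}
We have $\Hy_S=\sum_{T\subseteq S}\D_T$, and the $\D_T$ are pairwise orthogonal. If $T$ lies in no member of $\mathcal S$, then $\D_T$ has coefficient $1$ in $\X^{\otimes Q}-\Z$, and so
\[
N^3\vartheta^{|T|}(1-\vartheta)^{Q-|T|}\le N^2.
\]
Taking $T=[Q]$ gives $n\vartheta\le1$, that is, $\|\D\|\le n$. The same inequality shows that every set of size $t$ lies in some member of $\mathcal S$. A uniformly random set of size $t$ avoids $j$ given elements with probability at most $(1-t/Q)^j$. A union bound over $S\in\mathcal S$, with $j=Q-|S|$, proves the second claim.
\end{proof}

To interpret this, put $\tau=\|\D\|$ and suppose $\tau\le n/2$. Evaluate the hybrids one at a time from the $R$-term formula, and charge $(\lambda R)^s$ for an exact product of order $s$. The total cost is
\[
(\lambda R)^Q\sum_{S\in\mathcal S}\lambda^{-(Q-|S|)}.
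\]
It can be less than $(\lambda R)^Q$ only if $\lambda>1/(1-t/Q)$. The condition on $t$ holds whenever $t/Q<\log(n(1-\vartheta))/\log((1-\vartheta)/\vartheta)$. Letting $Q\to\infty$ and using $n\vartheta=\tau^2/n^2\le1/4$, we find that any such recursion needs
\[
\lambda\ge1+\frac{\log(n-1/4)}{2\log(n/\tau)}.
\]
This matches the factor in Theorem~\ref{thm:main}(ii) up to an absolute constant. It also matches the order $1/\log(1/\tau)$ of the loss in part (i). These are limits of this construction only, and not lower bounds for all algorithms.

\section{Conclusion}

A single approximate bilinear formula yields exact matrix multiplication at all sizes. The price is a constant factor in the number of products for errors up to $n^{1-\eta}$. For formulas with $3n^2\le R\le n^3$ that are accurate to $O(n\log n)$ bits, there is no price in the exponent.

Two questions remain open. Our algorithms round and split digits, so they are not bilinear, and we have not shown that $\omega\le\log_n(CR)$ under the same hypotheses. Also, the overhead in Theorem~\ref{thm:main}(iii) becomes polynomial in $n$ when $\tau\ge n^{1+\eta}$. We do not know whether a formula with constant relative error, $\tau=\varepsilon n^{3/2}$, can be made exact with only a small loss in the exponent.

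\end{document}
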